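\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\mF}{\mathbb{F}}
\newcommand{\mG}{\mathbb{G}}
\newcommand{\mH}{\mathbb{H}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mS}{\mathbb{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\mI}{\mathcal{I}}
\newcommand{\PL}{\mathrm{PL}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1}:\ }
\newcommand{\done}{\hfill$\blacksquare$\medskip}

\begin{document}

\title{Limits of Thresholding Operators for Sparse Time-Varying Effects in Survival Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

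\begin{abstract}
Yang, Kang and Li model a Cox coefficient with zero-effect regions as a soft-thresholded spline with $q$ parameters. They state the squared-error rate $q/n+q^{-2m}$ for effects that are $m$-smooth wherever they are non-zero. We ask how much smoothness a model of this kind can use. We study the worst-case $L^2$ error of a prespecified monotone operator, applied to a prespecified $q$-dimensional linear space, over effects with bounded smoothness constants and at most $s$ non-zero episodes. For $s\ge2$, changing only the operator or only the basis cannot improve on the order $q^{-3/2}$, up to logarithms. Changing both can: for $m>1$ and finite $s$, logarithmic thresholding of a Gaussian basis attains $q^{-\min(m,5/2)}$, up to logarithms. Conversely, with $2L+1$ episodes every operator and basis has error at least of order $L^{-1}q^{-5/2-1/L}$. Thus $\min(m,5/2)$ is the best exponent valid for all finite $s$. In a Cox model with one bounded covariate and standard regularity conditions, the soft-thresholding estimator, tuned within the range of its theory, has squared error at least of order $n^{-3/4}$ at a fixed piecewise quadratic effect that changes sign. For finite $s$ and up to logarithms, partial likelihood over a finite net of the new model attains $n^{-5/6}$ when $m\ge5/2$ and the minimax rate when $1<m\le5/2$.
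\end{abstract}

\section{Introduction}

Regression analysis of survival times usually starts from the model of Cox (1972) \cite{cox}. When a hazard ratio drifts during follow-up, the constant coefficient is replaced by a function of time \cite{zk,ht}. That function may vanish for long periods. A risk factor can act early, fall silent and act again, and a treatment can do harm at first and good later. The effect is then smooth during each \emph{episode} in which it is non-zero, and it may have corners where episodes begin and end.

Yang, Kang and Li (2022) \cite{ykl} represent such an effect by passing one latent spline through the soft-thresholding operator. The same device is used by Kang et al.\ (2018) \cite{krs} for images and by Yang et al.\ (2023) \cite{ypk} for varying coefficient regression. Its attraction is that the operator supplies the corners and the exact zeros, while the parameter ranges over a fixed linear space. Theorem 1 of \cite{ykl} states that $q$ basis functions give squared error $O_p(q/n+q^{-2m})$ for episodes of smoothness $m$, as if there were no corners.

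We determine how far this kind of representation can be taken. We allow any nondecreasing operator and any $q$-dimensional latent space, and ask for the best exponent $b$ such that the worst-case approximation error is at most $q^{-b+o(1)}$ for every fixed number of episodes. The answer is as follows.
\begin{center}
\begin{tabular}{lcc}
\hline
 & Splines of fixed degree & Best linear space\\
\hline
Soft thresholding & $\min(m,3/2)$ & $\min(m,3/2)$\\
Best monotone operator & $\min(m,3/2)$ & $\min(m,5/2)$\\
\hline
\end{tabular}
\end{center}
The lower right entry is our main result. Neither a better operator nor a better basis helps alone, but together they gain a full order. The gain is achieved by thresholding a sum of Gaussian kernels on the logarithmic scale, and no other choice gains more.

The table has consequences for estimation, which we work out for one bounded covariate. At a fixed effect with one sign change and one zero interval, the estimator of \cite{ykl} has squared error at least of order $n^{-3/4}$. This contradicts the stated rate for every $m>3/2$, unless isolated zeros are excluded from the model. If they are excluded, the rate still fails uniformly. Partial likelihood over a finite net of the logarithmic model attains $n^{-5/6}$ at the same effect, up to logarithms.

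Several lines of earlier work are related. The order $q^{-3/2}$ for linear approximation of a moving corner is classical; see Pinkus (1985) \cite{pinkus} for the theory of widths. Maiorov and Ratsaby (1999) \cite{mr} proved lower bounds of order $q^{-m}$ for all sets of pseudo-dimension $q$, which include our models. Such counting bounds cannot detect the limit $5/2$, because piecewise polynomials with free breakpoints attain $q^{-m}$ with comparable complexity. The effect of monotone maps on exact matrix rank is studied by Ganea et al.\ (2019) \cite{ganea} and Lienkaemper (2023) \cite{lien}. Krah et al.\ (2021) \cite{krah} apply a fixed profile to a low-rank function in order to compress moving fronts. Our construction is a smoothed form of the max-plus approximation of semiconvex functions by parabolas \cite{agl,gmq}, whose order in one dimension is $q^{-2}$; see \cite{cgp} for log-sum-exp smoothing. We discretize Gaussians as in Maz'ya and Schmidt (2007) \cite{ms}. Our main lower bound ends with the standard fact that perturbed identity matrices have high rank \cite{alon}. The new step is to extract such a matrix without any regularity of the operator. To our knowledge, neither the exponent $5/2$ nor its optimality was known.

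Section \ref{sec:methods} defines the models and the estimators. Section \ref{sec:theory} states the results, first for soft thresholding, then for general operators, and then for estimation with the new model. Section \ref{sec:disc} discusses what remains open. The proofs are collected in the Appendix.

\section{Methods}\label{sec:methods}

\subsection{Model}

We use one covariate $Z$ and the study period $[0,1]$. With failure time $T^u$ and censoring time $T^c$, the data are $n$ independent copies $(T_i,\Delta_i,Z_i)$ of $T=\min(T^u,T^c,1)$, $\Delta=\mI(T=T^u)$ and $Z$, where $\mI$ denotes an indicator. The hazard is
\[
\lambda(t\mid Z)=\lambda_0(t)\exp\{Z\beta_0(t)\}.
\]
With $N_i(t)=\Delta_i\mI(T_i\le t)$ and $Y_i(t)=\mI(T_i\ge t)$, the log partial likelihood is
\[
\PL(\beta)=\sum_{i=1}^n\int_0^1\Big[Z_i\beta(t)-\log\sum_{l=1}^nY_l(t)e^{Z_l\beta(t)}\Big]\,dN_i(t).
\]

An episode of a continuous function $\beta$ on $[0,1]$ is a connected component of $\{\beta\ne0\}$. Write $m=d+w$, with $d\ge0$ an integer and $0<w\le1$. For $1\le s\le\infty$, let $\mH_{m,s}$ be the set of continuous functions with at most $s$ episodes, on each of which
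\[
|\beta^{(k)}(t)|\le1\quad(0\le k\le d),\qquad |\beta^{(d)}(t)-\beta^{(d)}(t')|\le|t-t'|^w .
\]
These classes increase with $s$ and decrease with $m$. They are bounded versions of the class $\mH$ of \cite{ykl}, which also asks for at least one zero interval. That requirement does not affect our worst-case results. The lower bounds in Theorems \ref{thm:one}, \ref{thm:lower} and \ref{thm:rates} hold even if every zero must lie in a zero interval of positive length.

An \emph{operator} is any nondecreasing function $\phi:\mR\to\mR$. A \emph{latent space} is any finite-dimensional linear space $\mF$ of real measurable functions on $[0,1]$. Together they define the sieve $\{\phi(\theta):\theta\in\mF\}$, whose worst-case error is
\[
\cE_{m,s}(\phi,\mF)=\sup_{\beta\in\mH_{m,s}}\ \inf_{\theta\in\mF}\|\phi(\theta)-\beta\|_2 .
\]
The norm is that of $L^2[0,1]$. Both $\phi$ and $\mF$ may be tailored to $m$, $s$ and the dimension. We impose no continuity on $\phi$ and no bound on $\theta$.

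The sieve of \cite{ykl} uses $\zeta(x,\alpha)=\sign(x)(|x|-\alpha)_+$ and the space $\mF_K$ of splines of degree $r$ with simple knots at $j/K$, which has dimension $K+r$. We propose \emph{logarithmic thresholding} of a Gaussian basis. For $m>1$, put $\mu=\min(m,2)$ and
\begin{equation}\label{eq:new}
\phi_K(x)=8K^{-\mu}\sign(x)\log\max(|x|,1),\qquad
\mG_K=\operatorname{span}\big\{e^{-2K^2(t-j\ell)^2}:j\in\mathbb Z,\ |j\ell|\le4\big\},
\end{equation}
where $\ell=1/(K\sqrt{\log K})$. The operator $\phi_K$ vanishes on $[-1,1]$, so it also produces exact zeros. The dimension of $\mG_K$ is at most $8K\sqrt{\log K}+1$.

\subsection{Estimation}

The estimator of \cite{ykl} is $\hat\beta=\zeta(\hat\theta,\alpha)$, where $\hat\theta$ maximizes
\begin{equation}\label{eq:obj}
\PL\{h_\eta(\theta,\alpha)\}-\rho\sum_{i=1}^n\theta(T_i)^2
\end{equation}
over $\mF_K$. Here $h_\eta$ is a smoothed version of $\zeta$:
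\[
h_\eta(x,\alpha)=\Big(\frac12+\frac1\pi\arctan\frac{x-\alpha}{\eta}\Big)(x-\alpha)
+\Big(\frac12-\frac1\pi\arctan\frac{x+\alpha}{\eta}\Big)(x+\alpha).
\]

For the sieve \eqref{eq:new}, truncate each member to the range $[-1,1]$ and take a smallest subset that is an $n^{-1/2}$-net of the truncated sieve in $L^2$. Let $\tilde\beta_K$ maximize $\PL$ over this finite net. The estimator serves to show which rates are attainable. We do not claim that it is efficiently computable.

\section{Theory}\label{sec:theory}

The approximation results need no sampling assumptions. The results on estimation use the following conditions, for some $c_0>0$.
\begin{itemize}
\item[C1] $T^u$ and $T^c$ are independent given $Z$, and $\Pr(T^c\ge1\mid Z)\ge c_0$.
\item[C2] $|Z|\le1$ and $\operatorname{var}(Z)\ge c_0$.
\item[C3] $c_0\le\lambda_0(t)\le1/c_0$ on $[0,1]$.
\item[C4] In \eqref{eq:obj}, $K$, $\eta$ and $\rho$ are nonrandom, with $K=o(n^{1/2})$, $\eta=O(K^{-3/2})$ and $\rho=O(1/n)$. The threshold $\alpha>0$ may depend on the data, and $\alpha=O_p(1)$.
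\end{itemize}
Conditions C1--C3 hold, for instance, with $Z$ uniform on $[-1,1]$, $\lambda_0=1$ and $T^c=2$. Condition C4 contains the tuning ranges assumed in \cite{ykl} whenever $m\ge3/2$. Below, $c$ and $C$ are positive constants whose values may change from line to line.

\subsection{Soft thresholding}

Consider an effect that is negative, then positive, and then absent:
\[
\beta_*(t)=\tfrac12\big(t-\tfrac13\big)\big(\tfrac23-t\big)\,\mI\big(t\le\tfrac23\big).
\]
It belongs to $\mH_{m,2}$ for every $m$.

\begin{theorem}\label{thm:fixed}
Fix the spline degree $r\ge2$.
\begin{itemize}
\item[(a)] For all $K\ge1$, $\alpha\ge0$ and $\theta\in\mF_K$, we have $\|\zeta(\theta,\alpha)-\beta_*\|_2\ge c_rK^{-3/2}$.
\item[(b)] Let $\beta_0=\beta_*$ and assume C1--C4. With probability tending to one, every stationary point $\hat\theta$ of \eqref{eq:obj} satisfies
\[
\|\zeta(\hat\theta,\alpha)-\beta_*\|_2^2\ \ge\ c\max(K/n,K^{-3})\ \ge\ cn^{-3/4}.
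\]
\end{itemize}
\end{theorem}

For cubic splines, $m=4$ and $K\asymp n^{1/9}$, Theorem 1 of \cite{ykl} would give $n^{-8/9}$. The discrepancy comes from the assertion there that every member of $\mH$ is the soft threshold of a smooth function. A latent function for $\beta_*$ must jump by $2\alpha$ at $t=1/3$. Shrinking $\alpha$ removes the jump, but then the corner at $t=2/3$ can no longer be represented.

One might try to repair this with another thresholding rule or another basis. Call an operator \emph{$\kappa$-regular}, for $\kappa\ge1$, if
\[
\kappa^{-1}(x'-x)\le\phi(x')-\phi(x)\le\kappa(x'-x)\qquad\text{whenever }x<x'\text{ and }\phi(x)>0.
\]
The soft, hard, garrote and SCAD rules are regular, with $\kappa$ independent of the threshold.

\begin{theorem}\label{thm:one}
Let $m>0$ and $s\ge2$.
\begin{itemize}
\item[(a)] Let $\mF$ consist of piecewise polynomials of degree at most $r$ on a fixed partition into at most $q$ intervals. Then $\cE_{m,s}(\phi,\mF)\ge c_rq^{-3/2}$ for every operator $\phi$.
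\item[(b)] Let $\phi$ be $\kappa$-regular. Then $\cE_{m,s}(\phi,\mF)\ge c_\kappa(q\log2q)^{-3/2}$ for every latent space of dimension at most $q$. The same bound holds for the sieve $\{\zeta(\theta,\alpha):\theta,\alpha\in\mF,\ \alpha\ge0\}$, whose threshold is fitted and may vary with time.
\item[(c)] If $s<\infty$, $r\ge1$ and $0\le\alpha\le K^{-2}$, then $\cE_{m,s}\{\zeta(\cdot,\alpha),\mF_K\}\le C_r\sqrt s\,K^{-\min(m,3/2)}$.
\end{itemize}
\end{theorem}

\subsection{General monotone operators}

The order $3/2$ can be exceeded when the operator and the basis are designed together.

\begin{theorem}\label{thm:upper}
There are absolute constants $C$ and $K_0$ such that, for $m>1$ and $K\ge K_0$,
\[
\cE_{m,s}(\phi_K,\mG_K)\le C\sqrt s\,K^{-\min(m,5/2)}\quad(s<\infty),\qquad
\cE_{m,\infty}(\phi_K,\mG_K)\le CK^{-\min(m,2)}.
\]
The approximant of $\beta$ can be chosen to be exactly zero at every point whose distance from $\{\beta\ne0\}$ is at least $C/K$.
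\end{theorem}

The latent function is close to $\pm\exp(K^\mu|\beta|/8)$ on each episode, and it decays rapidly outside the episodes. Multiplying a Gaussian kernel by an exponential only moves its center. For $m\ge2$, this lets kernels of width $1/K$ reproduce growth at rate $K^2$. The next theorem shows that nothing does better.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $m>0$, all integers $q,L\ge1$, every operator $\phi$ and every latent space $\mF$ of dimension at most $q$,
\begin{equation}\label{eq:main}
\cE_{m,2L+1}(\phi,\mF)\ \ge\ cL^{-1}q^{-5/2-1/L}.
\end{equation}
The bound already holds for effects whose episodes are all parabolas. In addition, $\cE_{m,1}(\phi,\mF)\ge c_m(q\log2q)^{-m}$.
\end{theorem}

The proof compares two effects that differ only in the sign of one short episode. They share a small non-zero background, which forces their latent functions to be close away from that episode. This control fails where the background meets a level at which $\phi$ is nearly flat. We arrange the backgrounds along a tree of depth $L$, so that one set of times avoids these levels for all backgrounds at once.

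Let $W_q(m,s)$ be the infimum of $\cE_{m,s}(\phi,\mF)$ over all operators and all latent spaces of dimension at most $q$. Theorems \ref{thm:one}(c), \ref{thm:upper} and \ref{thm:lower}, with $K\asymp q/\sqrt{\log q}$ in Theorem \ref{thm:upper}, give the following.

\begin{corollary}\label{cor}
If $m\le5/2$ and $s<\infty$, then $W_q(m,s)=q^{-m+o(1)}$. If $m\ge5/2$, then for all $L\ge1$ and $q\ge2$,
\[
cL^{-1}q^{-5/2-1/L}\ \le\ W_q(m,2L+1)\ \le\ CL^{1/2}q^{-5/2}(\log q)^{5/4}.
\]
Hence $\min(m,5/2)$ is the best exponent valid for all finite $s$. For $L=\lceil\log q\rceil$, the two bounds agree up to a power of $\log q$.
\end{corollary}

An estimator with values in a sieve cannot be more accurate than the best approximation from that sieve. Thus for $L>1/(m-5/2)>0$ and $q\asymp n^{1/(2m+1)}$, no operator and basis can deliver $q/n+q^{-2m}$ uniformly over $\mH_{m,2L+1}$. Three episodes suffice for this conclusion when $m=4$, and five suffice when $m>3$.

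\subsection{Asymptotic theory}

\begin{theorem}\label{thm:rates}
Assume C1--C3, and fix $m>1$ and $1\le s\le\infty$. Put $m_s=m$ if $s<\infty$ and $m_\infty=\min(m,2)$, and let $b=\min(m_s,5/2)$.
\begin{itemize}
\item[(a)] If $K\asymp(n/\log^{3/2}n)^{1/(2b+1)}$, then uniformly over $\beta_0\in\mH_{m,s}$,
\[
\|\tilde\beta_K-\beta_0\|_2^2=O_p\big\{(n^{-1}\log^{3/2}n)^{2b/(2b+1)}\big\}.
\]
\item[(b)] For some $c>0$, all large $n$ and every estimator $\hat\beta$,
\[
\sup_{\beta_0\in\mH_{m,s}}\Pr\big\{\|\hat\beta-\beta_0\|_2^2\ge cn^{-2m_s/(2m_s+1)}\big\}\ge c.
\]
\item[(c)] If $s<\infty$, an estimator based on piecewise polynomials with free breakpoints has squared error $O_p\{(n^{-1}\log n)^{2m/(2m+1)}\}$, uniformly over $\mH_{m,s}$.
\end{itemize}
\end{theorem}

Logarithmic thresholding is therefore minimax, up to logarithms, when $1<m\le5/2$. It is so for every $m>1$ when the number of episodes is unrestricted. At $\beta_*$ it attains $n^{-5/6}\log^{5/4}n$, against the lower bound $n^{-3/4}$ of Theorem \ref{thm:fixed}. Part (c) shows that the limit $5/2$ is a property of the representation: with finitely many episodes, the data allow any amount of smoothness to be used.

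\section{Discussion}\label{sec:disc}

A single latent function makes zero-effect regions easy to parametrize, but it caps the smoothness that can be used in the worst case. For soft thresholding the cap appears as soon as two episodes meet or nearly meet. Each simulated effect in \cite{ykl} has one episode, so those experiments would not reveal it.

Three questions remain. First, for fixed $s$ and $m>5/2$, Corollary \ref{cor} determines the exponent only to within about $2/s$. Second, Theorem \ref{thm:lower} bounds accuracy in terms of dimension. It does not exclude a faster rate in $n$ from a much larger latent space with a suitable penalty. Third, we have not developed an efficient algorithm or confidence intervals for logarithmic thresholding.

\section*{Appendix}

We write $|I|$ for the Lebesgue measure of a set of times, and use four standard facts.
\begin{itemize}
\item[F1] If $P$ is a polynomial of degree at most $r$, $I$ is an interval, and $I'\subset I$ has $|I'|\ge|I|/4$, then $\sup_I P^2\le C_r|I|^{-1}\int_{I'}P^2$. This follows from the inequalities of Remez \cite[Section 5.1]{be} and Chebyshev.
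\item[F2] For a finite Borel measure $\nu$ on $\mR$ and $\Gamma>0$, the set of $z$ such that $\nu[z-u,z+u]>2u\Gamma$ for some $u>0$ is open and has measure at most $3\nu(\mR)/\Gamma$. This is the Hardy--Littlewood maximal inequality.
\item[F3] If $\dim\mF\le q$, the sieve $\{\phi(\theta)\}$ truncated to $[-1,1]$ has pseudo-dimension at most $q$ \cite[Theorems 11.3 and 11.4]{ab}. Its log covering and packing numbers in $L^2$ at scale $\epsilon\le1$ are therefore at most $Cq\log(2/\epsilon)$ \cite[Theorem 2.6.7]{vw}.
\item[F4] If counting processes $N_i$ without common jumps have intensities $\lambda_i$, and the $H_i$ are bounded and predictable, then $\exp\{\sum_i\int_0^1 H_i\,dN_i-\sum_i\int_0^1(e^{H_i}-1)\lambda_i\,dt\}$ has mean at most one \cite[Chapter II]{abgk}.
\end{itemize}

The test functions are built from parabolic arches. For an interval $I$ with ends $t_1<t_2$, put
\[
A_I(t)=4|I|^{-2}\{(t-t_1)(t_2-t)\}_+,\qquad a(t)=\tfrac12\{t(\tfrac14-t)\}_+ .
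\]
The arch $yA_I$ satisfies the bounds that define $\mH_{m,s}$, for every $m$, whenever $|y|\le|I|^2/8$. So does $a$. On $[0,1/16]$ we have $1/16\le a'\le1/8$. Narrowing an arch slightly, with its curvature fixed, changes it arbitrarily little in $L^2$. This is why the worst-case lower bounds survive the exclusion of isolated zeros.

\medskip
The first lemma replaces regularity of the operator.

\begin{lemma}\label{lem:link}
Let $\phi$ be an operator and $y,\Lambda>0$. There is a Borel set $\cB\subset\mR$ with $|\cB|\le3y/\Lambda$ and the following property. Suppose that $\phi(x_-)<-y/2$, $\phi(x_+)>y/2$, $z\in[0,y/4]\setminus\cB$ and $0\le u\le y/4$. If $\phi(x)$ and $\phi(x')$ both lie in $[z-u,z+u]$, then
\[
|x-x'|\le\frac{2\Lambda u}{y}\,(x_+-x_-).
\]
\end{lemma}

\pf{Lemma \ref{lem:link}}
Define $\nu(B)=|\{x:\phi(x)\in B\cap[-y/2,y/2]\}|$. We may assume that points $x_\pm$ as in the statement exist. By monotonicity, $\nu(\mR)\le x_+-x_-$ for every such pair. Let $\cB$ be the set in F2 with $\Gamma=\Lambda\nu(\mR)/y$, or the empty set if $\nu=0$. For $z\notin\cB$ we have $\nu[z-u,z+u]\le2u\Lambda\nu(\mR)/y$ for all $u>0$, and hence also for $u=0$. The operator maps the whole segment between $x$ and $x'$ into $[z-u,z+u]\subset[-y/2,y/2]$. Thus $|x-x'|\le\nu[z-u,z+u]$.\done

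\begin{lemma}\label{lem:cube}
For every integer $M\ge8$, the class $\mH_{m,1}$ contains at least $2^{M/8}$ functions whose mutual $L^2$ distances lie between $c_mM^{-m}$ and $C_mM^{-m}$. The class $\mH_{m,\infty}$ contains such a family with $M^{-2}$ in place of $M^{-m}$.
\end{lemma}

\pf{Lemma \ref{lem:cube}}
Let $g\ne0$ be infinitely differentiable with support in $(0,1)$, and let $G_j$ be the middle half of $[j/M,(j+1)/M]$. For $\sigma\in\{0,1\}^M$ and a small $c>0$, consider
\[
\tfrac12a(t-\tfrac14)+cM^{-m}\sum_{j=0}^{M-1}\sigma_j\,g\{8M(t-\tfrac5{16})-j\}
\qquad\text{and}\qquad cM^{-2}\sum_{j=0}^{M-1}\sigma_jA_{G_j}(t).
\]
The first function has one episode and lies in $\mH_{m,1}$. The second lies in $\mH_{m,\infty}$. The Varshamov--Gilbert bound \cite[Lemma 2.9]{tsy} supplies $2^{M/8}$ vectors $\sigma$ at mutual Hamming distance at least $M/8$.\done

Under C1--C3 and $|\beta_0|\le1$, we have $\Pr\{Y_i(1)=1\mid Z_i\}\ge c$. Hence the matrix $\E\{Y_i(1)(1,Z_i)^\top(1,Z_i)\}$ has smallest eigenvalue at least $2c_1$, for some $c_1>0$ depending only on $c_0$. By Chebyshev's inequality, the event
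\begin{equation}\label{eq:omega}
\Omega_n=\Big\{\min_z\sum_iY_i(1)(Z_i-z)^2\ge c_1n\Big\}
\end{equation}
has probability tending to one, uniformly in $\beta_0$.

\pf{Theorem \ref{thm:fixed}}
(a) Suppose the bound fails. Since $\mF_K\subset\mF_{jK}$ for every integer $j\ge1$, there is then a sequence $K\to\infty$ with $\|\zeta(\theta_K,\alpha_K)-\beta_*\|_2=o(K^{-3/2})$. For $k=1,2$ and $x\in[-1,1]$, put $g_{k,K}(x)=K\theta_K(k/3+x/K)$. These functions lie in the finite-dimensional space $V$ of continuously differentiable piecewise polynomials of degree at most $r$ with breakpoints in $\frac13\mathbb Z$. Rescaling gives, in $L^2[-1,1]$,
\[
\zeta(g_{1,K},K\alpha_K)\to x/6,\qquad \zeta(g_{2,K},K\alpha_K)\to(-x)_+/6 .
\]
For large $K$, the first function is positive on at least half of $(0,1/3)$. There it equals the polynomial $g_{1,K}-K\alpha_K$. By F1, $g_{1,K}(0)-K\alpha_K\to0$. The same argument on $(-1/3,0)$ gives $g_{1,K}(0)+K\alpha_K\to0$. Thus $K\alpha_K\to0$. Since $|\zeta(x,\alpha)-x|\le\alpha$, it follows that $g_{2,K}\to(-x)_+/6$. This limit is not in the closed space $V$, a contradiction.

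(b) For $K\le n^{1/4}$ the claim follows from (a). Assume $K>n^{1/4}$, and write $\epsilon=\|\hat\beta-\beta_*\|_2$ with $\hat\beta=\zeta(\hat\theta,\alpha)$. We may assume $\epsilon^2\le K/n$.

On $J=[2/5,3/5]$, the function $\beta_*$ is a quadratic and exceeds $1/200$. The subset of $J$ on which $\hat\beta\le0$ thus has measure $O(K/n)=o(1/K)$. On the rest of $J$, $\hat\beta-\beta_*$ equals $D=\hat\theta-\alpha-\beta_*$. By F1, every knot interval $I\subset J$ satisfies
\begin{equation}\label{eq:inv}
\sup_ID^2\le CK\int_I(\hat\beta-\beta_*)^2\le CK^2/n\to0.
\end{equation}
So $\hat\theta-\alpha\ge1/400$ on these intervals. For $x>\alpha$,
\[
h_\eta(x,\alpha)=x-\alpha+\{F(x+\alpha)-F(x-\alpha)\}/\pi,\qquad F(x)=x\arctan(\eta/x).
\]
Uniformly in $x\ge1/400$, $F(x)=\eta+O(\eta^3)$ and $F'(x)=O(\eta^3)$. Also $\eta^3=O(1/n)$. On these knot intervals, therefore, $h_\eta(\hat\theta,\alpha)=\beta_*+D+O(1/n)$ and $\partial_xh_\eta(\hat\theta,\alpha)=1+O(1/n)$.

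Choose at least $cK$ B-splines $B_k$ with disjoint supports $S_k\subset J$. Let $n_k$ be the number of observed failures in $S_k$. By Chernoff's bound, $\max_kn_k\le Cn/K$ with probability tending to one. Put
\[
\bar Z(t,x)=\frac{\sum_iY_i(t)Z_ie^{Z_ix}}{\sum_iY_i(t)e^{Z_ix}},\qquad
U_k=\sum_i\int_0^1B_k(t)\,[Z_i-\bar Z\{t,\beta_*(t)\}]\,dN_i(t).
\]
The derivative of \eqref{eq:obj} at $\hat\theta$ in the direction $B_k$ is zero, and $|\partial_x\bar Z|\le1$. Hence
\[
|U_k|\le Cn_k\Big(\sup_{S_k}|D|+\frac1n\Big)+2\rho(\alpha+1)\sum_iB_k(T_i).
\]
The last terms sum over $k$ to at most $2\rho n(\alpha+1)=O_p(1)$. With \eqref{eq:inv}, this gives
\begin{equation}\label{eq:score}
\Big(\sum_kU_k^2\Big)^{1/2}\le CnK^{-1/2}\epsilon+O_p(1),
\end{equation}
where the remainder does not depend on the stationary point.

Each $U_k$ is a martingale integral with predictable variation
\[
V_k=\int_0^1B_k^2\sum_iY_ie^{Z_i\beta_*}\{Z_i-\bar Z(t,\beta_*)\}^2\lambda_0\,dt\le Cn/K,
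\]
and $V_k\ge cn/K$ on $\Omega_n$. Its quadratic variation is at most $4n_k$, so the Burkholder--Davis--Gundy inequality gives $\E U_k^4\le C(n/K)^2$. The variables $U_k^2-V_k$, ordered in time, are martingale differences. Their sum thus has variance $O(n^2/K)=o(n^2)$, and $\sum_kU_k^2\ge cn$ with probability tending to one. By \eqref{eq:score}, $\epsilon^2\ge cK/n$.\done

\pf{Theorem \ref{thm:one}}
(a) Let $\ell=1/(16q)$. Some cell of the partition contains an interval $(x-\ell,x+\ell)$ with $x\in[1/4,3/4]$. Put
\[
\beta^\pm(t)=\pm a(x-t)+a(t-x)/16,\qquad y=\ell/32 .
\]
On $(x-\ell,x-\ell/2)$ we have $\pm\beta^\pm\ge y$. On $(x,x+\ell)$ the two functions have a common value $z(t)\in[0,y/4]$, with $z'\ge1/256$. Take $\cB$ from Lemma \ref{lem:link} with $\Lambda=96$. The set of $t\in(x,x+\ell)$ with $z(t)\in\cB$ has measure at most $\ell/4$.

Let $\epsilon>\cE_{m,s}(\phi,\mF)$, and choose $\theta^\pm\in\mF$ with $\|\phi(\theta^\pm)-\beta^\pm\|_2\le\epsilon$. Both pointwise errors are at most $u_0=\epsilon\sqrt{8/\ell}$ outside a set of measure $\ell/4$. Suppose that $u_0\le y/4$. Then $\pm\phi\{\theta^\pm(t_0)\}>y/2$ at some $t_0\in(x-\ell,x-\ell/2)$. The polynomial $P=\theta^+-\theta^-$ has $P(t_0)>0$. By Lemma \ref{lem:link},
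\[
|P(t)|\le(192u_0/y)P(t_0)
\]
on a subset of $(x,x+\ell)$ of measure at least $\ell/2$. By F1, $u_0/y\ge c_r$. In either case $u_0\ge c_ry$, that is, $\epsilon\ge c_r\ell^{3/2}$.

(b) Let $M=\lceil C_\kappa q\log2q\rceil\ge4q$, with $C_\kappa$ large. Put $\ell=1/(16M)$ and, for $0\le i<M$,
\[
x_i=\tfrac12+i\ell,\qquad \beta_i^+(t)=a(x_i-t)+a(t-x_i),\qquad \beta_i^-(t)=a(x_i-t)+\tfrac12a(t-x_i).
\]
Let $G_j=[x_j+\ell/4,x_j+3\ell/4]$. On every $G_j$, all the functions $\beta_i^\pm$ are at least $\ell/128$. The difference $\beta_i^+-\beta_i^-$ vanishes on $G_j$ for $j<i$, and it is at least $\ell/128$ on $G_i$.

Set $\delta=\ell/(256\kappa)$, $u_0=\delta/(6\kappa)$ and $\epsilon=u_0/\sqrt{128M}$, so that $\epsilon=c_\kappa M^{-3/2}$. Suppose that each $\beta_i^\pm$ is within $\epsilon$ of some $\phi(\theta_i^\pm)$. Let $u_i=\max_\pm|\phi(\theta_i^\pm)-\beta_i^\pm|$. Then $\int\sum_iu_i^2\le2M\epsilon^2$, so $\sum_iu_i^2\le u_0^2$ outside a set of measure $1/64$. The $G_j$ have total length $1/32$. Hence there is a set $\cJ$ of $M_0\ge M/2$ indices, with points $t_j\in G_j$, such that $\sum_iu_i(t_j)^2\le u_0^2$ for $j\in\cJ$.

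The matrix $X_{ij}=(\theta_i^+-\theta_i^-)(t_j)$, for $i,j\in\cJ$, has rank at most $q$. All the values $\phi\{\theta_i^\pm(t_j)\}$ are positive, so regularity gives
\[
X_{jj}\ge\delta,\qquad |X_{ij}|\le\kappa,\qquad |X_{ij}|\le2\kappa u_i(t_j)\quad\text{for }j<i.
\]
Let $X'$ be the upper triangular part of $X$, diagonal included, with singular values $\sigma_1\ge\sigma_2\ge\cdots$. Then $\sigma_1\le\kappa M$. By the Eckart--Young theorem,
\[
\sum_{k>q}\sigma_k^2\le\|X'-X\|_F^2\le4\kappa^2M_0u_0^2\le(M_0-q)\delta^2/4,
\]
where we used $M_0\ge2q$. The inequality of arithmetic and geometric means now yields
\[
\delta^{M_0}\le\det X'\le(\kappa M)^q(\delta/2)^{M_0-q}.
\]
Thus $2^{M/4}\le(4096\kappa^2M^2)^q$, which is false for large $C_\kappa$. This proves the first claim.

For the second claim, note that the test functions are nonnegative. Replacing $\zeta(\theta,\alpha)$ by its positive part $(\theta-\alpha)_+$ therefore cannot increase the error. Apply the argument above to the $1$-regular operator $x\mapsto x_+$.

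(c) We may assume $m\le3/2$. Take a local spline quasi-interpolant of $\beta$ that reproduces linear functions \cite[Chapter XII]{deboor}. On each knot interval, its error is at most $C_r$ times the uniform distance of $\beta$ from linear functions on $O(1)$ neighboring knot intervals. This distance is $O(K^{-m})$ unless the neighborhood contains a zero at which an episode ends. That happens for $O(s)$ knot intervals, and there $|\beta|=O(K^{-\min(m,1)})$. The $L^2$ error is thus $O(K^{-m}+\sqrt s\,K^{-\min(m,1)-1/2})=O(\sqrt s\,K^{-m})$. Thresholding adds at most $\alpha$.\done

\pf{Theorem \ref{thm:upper}}
We may assume $1<m\le5/2$, so that $d\in\{1,2\}$. Put $\omega=K^\mu/8$. The function $\omega\phi_K$ is odd and $1$-Lipschitz. All constants in this proof are absolute.

\emph{Step 1: Taylor polynomials.} If $\beta(0)\ne0$, continue $\beta$ to the left by its Taylor polynomial of degree $d$, until that polynomial first vanishes or the point $-1$ is reached. Do the same to the right of $1$, stopping at $2$, and put $\beta=0$ elsewhere. Let $O=\{t\in(-1,2):\beta(t)\ne0\}$ and $f=|\beta|$. The set $O$ has at most $s$ components. On each of them $f^{(d)}$ keeps its H\"older constant, $|f'|\le2$, and $|f''|\le1$ if $d=2$. In both cases $f'$ is H\"older of order $\mu-1$ with constant one.

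For $x\in O$, let $P_x$ be the Taylor polynomial of $f$ of degree $d$ at $x$. For $t\in[0,1]$,
\begin{align}
|P_x(t)-f(t)|&\le\min(|t-x|^m,|t-x|^\mu)&&\text{if $t$ is in the component of $x$},\label{eq:in}\\
P_x(t)&\le2|t-x|^\mu&&\text{otherwise}.\label{eq:out}
\end{align}
The first bound is Taylor's theorem. For the second, assume by symmetry that $x<t$, and let $t_1\le t$ be the right end of the component of $x$. Then $f(t_1)=0$ and $f'(t_1-)\le0$. Therefore
\[
f(x)+f'(x)(t_1-x)\le(t_1-x)^\mu,\qquad f'(x)\le(t_1-x)^{\mu-1}.
\]
So the linear part of $P_x(t)$ is at most $(t-x)^\mu$. A quadratic term occurs only if $\mu=2$, and it is at most $(t-x)^2/2$.

\emph{Step 2: Kernels in $\mG_K$.} Define
\[
k_x(t)=\pi^{-1/2}K\exp\{\omega P_x(t)-K^2(t-x)^2\}.
\]
Completing the square shows that $k_x$ is a positive multiple of $e^{-\gamma K^2(t-z_0)^2}$, with $|\gamma-1|\le1/16$ and $|z_0|\le3$. Put $\gamma'=2\gamma/(2-\gamma)\in[1,3]$ and $z_1=(\gamma'z_0+2t)/(\gamma'+2)\in[-3,3]$. Then
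\[
\sum_{|j\ell|\le4}e^{-\gamma'K^2(j\ell-z_0)^2}e^{-2K^2(t-j\ell)^2}
=e^{-\gamma K^2(t-z_0)^2}\sum_{|j\ell|\le4}e^{-(\gamma'+2)K^2(j\ell-z_1)^2}.
\]
By Poisson summation, the last sum, extended to all integers $j$, equals $\{\pi/(\gamma'+2)\}^{1/2}/(K\ell)$ up to a relative error of at most $2\sum_{k\ge1}K^{-\pi^2k^2/5}=O(1/K)$. The omitted terms have $|j\ell-z_1|>1$ and contribute a relative error $O(e^{-K^2})$. Hence there is $\tilde k_x\in\mG_K$ with
\[
\tilde k_x(t)=k_x(t)\{1+O(1/K)\},\qquad\text{uniformly in }x\in O,\ t\in[0,1].
\]
Choose $K_0$ so that the factor in braces lies in $[1/2,3/2]$. The coefficients of $\tilde k_x$ are bounded measurable functions of $x$, so
\[
\theta=\int_O\sign\{\beta(x)\}\,\tilde k_x\,dx\ \in\ \mG_K .
\]

\emph{Step 3: The pointwise error.} Fix $t\in[0,1]$, and put $\delta=K\operatorname{dist}(t,\partial O)$ and $v=K(t-x)$. We claim that
\begin{equation}\label{eq:pt}
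|\phi_K\{\theta(t)\}-\beta(t)|\le C\big(K^{-m}+K^{-\mu}e^{-\delta^2/2}\big).
\end{equation}
On the components that do not contain $t$ we have $|v|\ge\delta$, and $\omega P_x(t)\le(1+v^2)/4$ by \eqref{eq:out}. Their total contribution to $\theta(t)$ is thus at most $Ce^{-\delta^2/2}$ in absolute value. If $\beta(t)=0$, this proves \eqref{eq:pt}. It also shows that $|\theta(t)|\le1$ once $\delta\ge C$, which gives the statement on exact zeros.

Now let $t$ lie in a component $I$, where by symmetry $\beta>0$. Write the contribution of $I$ to $\theta(t)$ as $e^{\omega f(t)}Q$. By \eqref{eq:in},
\[
Q=\pi^{-1/2}\int_{K(t-I)}e^{-v^2+R(v)}\{1+O(1/K)\}\,dv,\qquad
|R(v)|\le\tfrac18\min(K^{\mu-m}|v|^m,|v|^\mu).
\]
Consequently $0<Q\le C$ and $|Q-1|\le C(K^{\mu-m}+e^{-\delta^2/2})$. Since $\omega\phi_K$ is $1$-Lipschitz,
\begin{equation}\label{eq:Q}
\omega|\phi_K\{\theta(t)\}-f(t)|\le\big|\{\omega f(t)+\log Q\}_+-\omega f(t)\big|+Ce^{-\delta^2/2}.
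\end{equation}
If $|I|\ge1/K$, the range of integration contains $(0,1/2)$ or $(-1/2,0)$, so $Q\ge c$. The first term on the right of \eqref{eq:Q} is then at most $|\log Q|\le C|Q-1|$. If $|I|<1/K$, then $f$ vanishes at both ends of $I$, and Rolle's theorem gives $f\le|I|^\mu$ on $I$. That term is then at most $C$, while $\delta\le1$. In both cases \eqref{eq:pt} follows.

For $s=\infty$, \eqref{eq:pt} gives the uniform bound $CK^{-\mu}$. For finite $s$, the set $\partial O$ has at most $2s$ points, so $\int_0^1e^{-\delta^2}dt\le Cs/K$. The $L^2$ error is then at most $C(K^{-m}+\sqrt s\,K^{-\mu-1/2})$, and $\mu+1/2\ge m$.\done

\pf{Theorem \ref{thm:lower}}
Put
\[
M=5q,\qquad R=\lceil M^{1/L}\rceil,\qquad y=\frac1{8M^2},\qquad \Lambda=384LR,\qquad \epsilon=\frac{y}{8\Lambda\sqrt M}.
\]
Since $R\le10q^{1/L}$, we have $\epsilon\ge cL^{-1}q^{-5/2-1/L}$. Let $\cB$ be the set given by Lemma \ref{lem:link}.

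\emph{Step 1: A tree of backgrounds.} For $0\le i<M$, let $J_i=[i/M,(i+1)/M)$. For $0\le l\le L$, let $I_l(i)$ be the union of the cells $J_j$ with $\lfloor j/R^l\rfloor=\lfloor i/R^l\rfloor$. These blocks increase from $I_0(i)=J_i$ to $I_L(i)=[0,1)$. Each difference $I_l(i)\setminus I_{l-1}(i)$ consists of at most two intervals. Let $\cP_i$ be the collection of these intervals over $1\le l\le L$. It partitions $[0,1)\setminus J_i$ into at most $2L$ intervals, each of length at least $1/M$.

Let $\cP=\bigcup_i\cP_i$. The blocks of level $l$ partition $[0,1)$, and each has at most $R$ sub-blocks of level $l-1$. Therefore
\begin{equation}\label{eq:tree}
\sum_{I\in\cP}|I|\le LR .
\end{equation}
For $\xi\in[1/2,1]$, define
\[
\beta_i^\pm=\pm yA_{J_i}+\frac{\xi y}4\sum_{I\in\cP_i}A_I .
\]
These functions lie in $\mH_{m,2L+1}$ for every $m$, and their episodes are parabolas.

\emph{Step 2: Avoiding the exceptional levels.} Let
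\[
D_\xi=\bigcup_{I\in\cP}\{t\in I:\xi yA_I(t)/4\in\cB\}.
\]
Take $\xi$ uniform on $[1/2,1]$ and, independently, $t$ uniform on $I$. For $0\le x\le1$ we have $\Pr\{A_I(t)\le x\}=1-\sqrt{1-x}\le x$. The density of $\xi A_I(t)$ at $z>0$ is thus
\[
\E\Big[\frac{2}{A_I(t)}\,\mI\{z\le A_I(t)\le2z\}\Big]\le\frac2z\Pr\{A_I(t)\le2z\}\le4 .
\]
It follows that $\Pr\{\xi yA_I(t)/4\in\cB\}\le16|\cB|/y\le48/\Lambda$. By \eqref{eq:tree}, $\E|D_\xi|\le48LR/\Lambda=1/8$. Fix a value $\xi$ with $|D_\xi|\le1/8$.

\emph{Step 3: A perturbed identity matrix.} Suppose that there are $\theta_i^\pm\in\mF$ with $\|\phi(\theta_i^\pm)-\beta_i^\pm\|_2\le\epsilon$ for all $i$. Let $u_i=\max_\pm|\phi(\theta_i^\pm)-\beta_i^\pm|$. Then $\int\sum_iu_i^2\le2M\epsilon^2$. Outside a set of measure $1/8$, therefore,
\begin{equation}\label{eq:good}
\sum_iu_i(t)^2\le16M\epsilon^2=\frac{y^2}{4\Lambda^2}.
\end{equation}
The middle halves of the cells have total length $1/2$. Their points that satisfy \eqref{eq:good} and avoid $D_\xi$ have measure at least $1/4$. So there is a set $\cJ$ of $M_0\ge M/2$ indices $j$ for which the middle half of $J_j$ contains such a point $t_j$.

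At $t_j$ we have $\pm\beta_j^\pm\ge3y/4$, and every $u_i$ is less than $y/4$. Hence $\pm\phi\{\theta_j^\pm(t_j)\}>y/2$, and $\theta_j^+(t_j)>\theta_j^-(t_j)$. Define
\[
X_{ij}=\frac{\theta_i^+(t_j)-\theta_i^-(t_j)}{\theta_j^+(t_j)-\theta_j^-(t_j)},\qquad i,j\in\cJ .
\]
The numerators are values of members of $\mF$, and the denominators only rescale columns. So $X$ has rank at most $q$, and its diagonal entries equal one.

For $i\ne j$, the functions $\beta_i^+$ and $\beta_i^-$ take the same value at $t_j$, and this value lies in $[0,y/4]\setminus\cB$. Lemma \ref{lem:link}, with $x_\pm=\theta_j^\pm(t_j)$, gives $|X_{ij}|\le2\Lambda u_i(t_j)/y$. By \eqref{eq:good}, $\sum_{i\ne j}X_{ij}^2\le1$ for each $j$. The trace is at most the sum of the singular values, so
\[
M_0^2=(\operatorname{tr}X)^2\le\operatorname{rank}(X)\,\|X\|_F^2\le2qM_0 .
\]
This contradicts $M_0\ge5q/2$, and \eqref{eq:main} is proved.

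For the last assertion, take the first family of Lemma \ref{lem:cube}, now with $M=\lceil Cq\log2q\rceil$. If $\cE_{m,1}(\phi,\mF)<c_mM^{-m}/4$, the truncated sieve contains $2^{M/8}$ functions at mutual distance at least $c_mM^{-m}/2$. By F3, $M\le C_m'q\log M$. This is false when $C$ is large enough in terms of $m$.\done

\pf{Theorem \ref{thm:rates}}
We first record a standard oracle bound. Let $\mS$ be a nonrandom finite set of measurable functions bounded by one, and let $\hat\beta$ maximize $\PL$ over $\mS$. Then, uniformly over $|\beta_0|\le1$,
\begin{equation}\label{eq:oracle}
\|\hat\beta-\beta_0\|_2^2=O_p\Big\{\frac{1+\log\#\mS}n+\min_{\beta\in\mS}\|\beta-\beta_0\|_2^2\Big\}.
\end{equation}
To prove this, put $\Gamma(t)=\sum_iY_i(t)e^{Z_i\beta_0(t)}$ and
\[
\psi_t(x)=\log\Big[\Gamma(t)^{-1}\sum_iY_i(t)e^{Z_i\{\beta_0(t)+x\}}\Big],
\]
with $\psi_t=0$ if nobody is at risk. For $g=\beta-\beta_0$,
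\[
\cL(\beta):=\PL(\beta)-\PL(\beta_0)=\sum_i\int_0^1\{Z_ig-\psi_t(g)\}\,dN_i .
\]
For real $p$, apply F4 with $H_i=p\{Z_ig-\psi_t(g)\}$. This gives
\[
\E\exp\Big[p\cL(\beta)-\int_0^1\big\{e^{\psi_t(pg)-p\psi_t(g)}-1\big\}\Gamma\lambda_0\,dt\Big]\le1 .
\]
We always have $\psi_t(0)=0$, $0\le\psi_t''\le1$ and $\Gamma\le Cn$. On the event \eqref{eq:omega}, also $\Gamma\ge cn$ and $\psi_t''\ge c$ on $[-2,2]$. The choices $p=1/2$ and $p=-1$ therefore give
\[
\E\{e^{\cL(\beta)/2}\mI(\Omega_n)\}\le e^{-cn\|g\|_2^2},\qquad \E e^{-\cL(\beta)}\le e^{Cn\|g\|_2^2}.
\]
Let $\beta^\circ$ be the member of $\mS$ nearest to $\beta_0$, and let $x>0$. By Markov's inequality and a union bound, with probability at least $\Pr(\Omega_n)-2e^{-x}$,
\[
-Cn\|\beta^\circ-\beta_0\|_2^2-x\le\cL(\beta^\circ)\le\cL(\hat\beta)\le-2cn\|\hat\beta-\beta_0\|_2^2+2\log\#\mS+2x .
\]
This proves \eqref{eq:oracle}.

(a) By F3, the net has log cardinality $O(K\log^{3/2}n)$. Truncation does not increase the distance to $\beta_0$. By Theorem \ref{thm:upper}, the net thus contains a function within $O(K^{-b}+n^{-1/2})$ of $\beta_0$. Now apply \eqref{eq:oracle}.

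(b) Keep the baseline hazard, the censoring law and the covariate law fixed. The Kullback--Leibler divergence between the sample laws under $\beta$ and $\beta'$, both bounded by one, is
\[
n\,\E_\beta\int_0^1Y_1e^{Z_1\beta}\big\{e^{Z_1(\beta'-\beta)}-1-Z_1(\beta'-\beta)\big\}\lambda_0\,dt\le Cn\|\beta'-\beta\|_2^2 .
\]
Take the family of Lemma \ref{lem:cube} with distances of order $M^{-m_s}$, where $M=\lceil C'n^{1/(2m_s+1)}\rceil$. For large $C'$, every divergence within the family is at most a quarter of its log cardinality. Fano's inequality \cite[Section 2.7]{tsy} gives the claim.

(c) Refine the partition into $K$ equal cells by the at most $2s$ ends of episodes. On each piece, $\beta_0$ is within $K^{-m}$ of a polynomial of degree at most $d$ with bounded coefficients. Round the added breakpoints and the coefficients to multiples of $1/n$, and truncate to $[-1,1]$. The functions obtainable in this way form a set of log cardinality $O\{(K+s)\log n\}$. Its squared distance from $\beta_0$ is $O(K^{-2m}+s/n)$. Apply \eqref{eq:oracle} with $K\asymp(n/\log n)^{1/(2m+1)}$.\done

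\end{document}
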